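\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs,tabularx}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\AGG}{\operatorname{AGG}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\runinheading}[1]{\par\noindent\textbf{#1}\enspace\ignorespaces}
\begin{document}
\title{Subquadratic Approximation of Ollivier--Ricci Curvature in Graphs and Higher-Order Networks: Accuracy, Screening, and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{
\begin{abstract}
Transport-free bounds on Ollivier--Ricci curvature (ORC) are cheap but can miss the true value by two. Solving one transport problem for each of the $m$ edges of a network takes quadratic time in the worst case. We show that arbitrary accuracy is available in truly subquadratic time. For every graph and all one-step measures, a randomized algorithm estimates the curvature of every edge within $\eps$ in time $\Ot(\eps^{-5}m^{1.813})$. On graphs of degeneracy $\rho$, it takes $\Ot(\eps^{-5}m^{3/2}\rho)$ time without fast matrix multiplication. The result transfers to mean and maximum hyperedge curvature. It also gives exact threshold screening in time that is subquadratic on average over the threshold. Under the Strong Exponential Time Hypothesis, three stronger statements fail. Exact curvature signs need quadratic time even at polylogarithmic degeneracy. The exact curvature of a single hyperedge needs cubic time in the incidence size. Barycentric hyperedge curvature needs quadratic time for every fixed error below one half.
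\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Ollivier--Ricci curvature (ORC) assigns to each edge of a network the value of a transport problem between the neighborhoods of its endpoints~\cite{Ollivier}. Applications usually need this value on every edge. The bounds of Jost and Liu and of Bauer, Jost, and Liu (BJL) avoid the optimization by using only endpoint and common-neighbor mass~\cite{JL,BJL}. We ask whether a whole network can be evaluated accurately for polynomially less than the cost of one transport problem per edge.

Kang and Park~\cite{KP} develop the BJL bounds for the hypergraph curvatures of Coupette, Dalleiger, and Rieck~\cite{CDR}, and they identify the limits of that approach. The slack can equal two, and no bound using the same statistics is better. Their short-detour refinement inspects more geometry, but it has no accuracy guarantee and must pay to discover distances. Their screening cascade therefore falls back on exact transport. For a graph with $m$ edges, exact evaluation takes $m^{2+o(1)}$ time~\cite{Micaletto}. The obstacle is present before any optimization starts: a single hub can give $\Theta(m)$ edges a local input of size $\Theta(m)$ each.

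We remove this obstacle by sharing work between edges. Let $\rho$ be the degeneracy of the graph and $\omega$ an admissible matrix multiplication exponent. Our main result, Theorem~\ref{thm:main}, estimates all $m$ curvatures within $\eps$ in time
\begin{equation}
\Ot\bigl(\eps^{-5}m^{3/2}\rho^{(\omega-1)/2}\bigr)\leq\Ot\bigl(\eps^{-5}m^{(5+\omega)/4}\bigr).
\label{eq:main}
\end{equation}
The exponent of $m$ does not depend on $\eps$. Any nontrivial matrix multiplication algorithm makes it smaller than two, and the bound of~\cite{OpenAI} makes it at most $1.813$. When $\rho$ is polylogarithmic, ordinary multiplication gives exponent $3/2$. To our knowledge, no truly subquadratic approximation scheme was previously known for general graphs.

\runinheading{Contributions.}
We prove (i) the approximation theorem~\eqref{eq:main} for arbitrary one-step measures; (ii) its consequences for hyperedges, including exact screening in subquadratic time on average over the threshold; and (iii) conditional lower bounds that delimit both results. Exact screening at threshold zero needs $m^{2-o(1)}$ time, so the known exact algorithm has the optimal exponent. Two further bounds concern points raised in~\cite{KP}. The quadratic number of pair transports in a hyperedge is unavoidable for exact evaluation. Barycentric aggregation, which is excluded there, admits no subquadratic approximation scheme.

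\runinheading{Method.}
Each edge is first reduced to an assignment problem whose size is governed by its \emph{smaller} endpoint degree. Distances are then replaced by walk counts, so that the assignment problem can be solved with a few products involving one fixed matrix. Finally, these products are evaluated for all edges together. The sections follow this order. Screening and the lower bounds come afterwards.

\section{Related Work}
\runinheading{Combinatorial bounds.}
Besides~\cite{JL,BJL,KP}, the residual-shell bound of Gu, Zhang, and Sun~\cite{Gu} allocates mass by distance. Micaletto and Nigrelli~\cite{MN} determine the sharpest enclosure obtainable from the adjacency lists around one endpoint. These methods are effective on many networks, but they have no worst-case error that can be made arbitrarily small.

\runinheading{Exact and approximate transport.}
DasGupta, Grigorescu, and Mukherjee~\cite{DGM} study the query complexity of a single edge. Micaletto~\cite{Micaletto} reduces each edge to a minimum cut of size linear in its local input, and shows that one edge can encode bipartite matching. That reduction does not give a superlinear lower bound for the whole graph. Entropic methods~\cite{Cuturi,AWR} take time proportional to the size of each distance table. Given a distance oracle, Beretta and Rubinstein~\cite{BR} estimate one transport problem on $s$ points in time $s^{2-c(\eps)}$. In that model $c(\eps)$ must tend to zero with $\eps$~\cite{ABRR}. Table~\ref{tab:related} lists the whole-graph bounds.

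\runinheading{Ideas used here.}
The ingredients have precedents. Lemma~\ref{lem:sample} is a finite instance of the principle that empirical transport adapts to the simpler of two measures~\cite{HSM}. Diffusion kernels replace distance tables in~\cite{Solomon}. Transport iterations are batched as matrix products in~\cite{Cuturi}, and fast multiplication is used for offline matching problems in~\cite{Liu}. Our iteration is the Frank--Wolfe method with an inexact oracle~\cite{Jaggi}. Splitting vertices by degree is classical in cycle counting~\cite{AYZ}. The new step is to combine these ideas so that the work can be shared on every graph (Proposition~\ref{prop:batch}). Direct batching uses one vector of length $|V|$ per edge and remains quadratic on sparse graphs.

\begin{table*}[t]
\caption{Evaluating all $m$ edges. Here $\rho$ is the degeneracy and $\Delta$ is the maximum degree.}
\label{tab:related}
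\centering\footnotesize
\begin{tabularx}{\textwidth}{@{}lXl@{}}
\toprule
\textbf{Method} & \textbf{Guarantee} & \textbf{Worst-case time}\\
\midrule
BJL statistics~\cite{BJL,KP} & Lower bound with slack up to two & $O(m\rho)$\\
Local-data enclosure~\cite{MN} & Two-sided bound, no vanishing error & $O(m\rho\Delta)$\\
Entropic transport~\cite{Cuturi,AWR} & Error $\eps$ & $\Ot(m^2)\operatorname{poly}(1/\eps)$, plus distances\\
Minimum cut~\cite{Micaletto} & Exact; optimal exponent under SETH by Theorem~\ref{thm:sign} & $m^{2+o(1)}$\\
Theorem~\ref{thm:main}, ordinary multiplication & Error $\eps$ with high probability & $\Ot(\eps^{-5}m^{3/2}\rho)$\\
Theorem~\ref{thm:main}, fast multiplication & Error $\eps$ with high probability & $\Ot(\eps^{-5}m^{1.813})$\\
\bottomrule
\end{tabularx}
\end{table*}

\section{Preliminaries and Computational Model}
\runinheading{Graphs and measures.}
Let $G$ be a simple graph on $V$ with $n$ vertices, $m\geq2$ edges, and no isolated vertices, so $n\leq2m$. Write $d$ for its shortest-path distance, $A$ for its adjacency matrix, and $N[x]=N(x)\cup\{x\}$. The \emph{degeneracy} $\rho$ is the largest minimum degree of a subgraph. It is computable in linear time and satisfies $\rho\leq\sqrt{2m}$. Every vertex set $U$ spans at most $\rho|U|$ edges.

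A \emph{one-step measure} at $x$ is a probability measure $\mu_x$ supported on $N[x]$. Arbitrary walk weights and vertex-dependent laziness are allowed. For adjacent $x,y$,
\[
\kappa(x,y)=1-W_1(\mu_x,\mu_y),
\]
where $W_1$ is the least expected distance under a coupling. All distances between $N[x]$ and $N[y]$ are at most three, so $\kappa(x,y)\in[-2,1]$.

\subsection{Hypergraph walks and aggregation}
For a hypergraph $H=(V,E)$ with hyperedges of size at least two, $G$ denotes the two-section graph. Put
\[
m_H=\sum_{e\in E}\binom{|e|}{2}\geq m,\qquad I_H=\sum_{e\in E}|e|.
\]
The first quantity is the cost of listing all pairs, and the second is the incidence size.

The Equal-Nodes (EN) walk is uniform on $N(x)$. The Equal-Edges (EE) and Weighted-Edges (WE) walks choose a hyperedge $e\ni x$, uniformly or in proportion to $|e|-1$, and then a uniform vertex of $e\setminus\{x\}$. The aggregators $\AGG_{\mathrm A}(e)$ and $\AGG_{\mathrm M}(e)$ are the mean and maximum of $W_1(\mu_x,\mu_y)$ over distinct $x,y\in e$. The barycentric aggregator is
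\[
\AGG_{\mathrm B}(e)=\frac1{|e|-1}\min_\nu\sum_{x\in e}W_1(\mu_x,\nu).
\]
The corresponding curvatures are $\kappa_F(e)=1-\AGG_F(e)$~\cite{CDR}.

\subsection{Model of computation}
We use a randomized word RAM. The notation $\Ot$ hides powers of $\log(m/\eps)$, or of $\log(m_H/\eps)$ for hypergraphs. The approximation algorithm accesses each $\mu_x$ only through independent samples, which we assume cost $\Ot(1)$ each. After near-linear preprocessing, this holds for explicit mass lists and for the three walks above, with or without laziness.

Fix a constant $\omega\in[2,3]$ such that two $s\times s$ integer matrices with $\beta$-bit entries can be multiplied in time $s^\omega\beta\operatorname{polylog}(s\beta)$. Ordinary multiplication gives $\omega=3$. Any constant exceeding the exponent of matrix multiplication over $\mathbb C$ is admissible, because that exponent is the same over $\mathbb Q$~\cite{BCS}. Thus one may take $\omega=2.372$ by~\cite{ADVXXZ}, or any $\omega>9/4$ by~\cite{OpenAI}.

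\section{Pairwise Transport from Matrix Products}
Fix $\eps\in(0,1)$ and an edge $xy$.

\subsection{Sampling at the smaller degree}
The empirical measure of a hub may be far from its true measure. Nevertheless, it has nearly the correct transport distance to a measure of small support.

\begin{lemma}[One-sided sample size]
\label{lem:sample}
Let $\widehat\mu_x$ and $\widehat\mu_y$ be empirical measures of $K$ independent samples from $\mu_x$ and $\mu_y$, respectively. Then
\[
|W_1(\widehat\mu_x,\widehat\mu_y)-W_1(\mu_x,\mu_y)|\leq\eps/2
\]
except with probability at most $4\cdot3^{\deg(x)+1}e^{-K\eps^2/128}$.
\end{lemma}

\begin{proof}
For $f:N[x]\to\{0,1,2\}$ and $v\in N[y]$, put
\[
f^*(v)=\max_{u\in N[x]}\bigl(f(u)-d(u,v)\bigr).
\]
Since $d(x,v)\leq2$, we have $f^*(v)\in[-2,2]$. We claim that all probability measures $\mu$ on $N[x]$ and $\nu$ on $N[y]$ satisfy
\begin{equation}
W_1(\mu,\nu)=\max_f\bigl(\mu(f)-\nu(f^*)\bigr).
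\label{eq:dual}
\end{equation}
The inequality $\geq$ follows from $f(u)-f^*(v)\leq d(u,v)$.

For the converse, Kantorovich duality gives a 1-Lipschitz $\varphi$ with $W_1=\mu(\varphi)-\nu(\varphi)$. The functions $\lfloor\varphi+t\rfloor$, $0\leq t<1$, are 1-Lipschitz and average to $\varphi$. Hence $\varphi$ can be chosen integer valued. Since $N[x]$ has diameter at most two, a shift makes $f=\varphi|_{N[x]}$ take values in $\{0,1,2\}$. Then $f^*\leq\varphi$ on $N[y]$, proving~\eqref{eq:dual}.

By Hoeffding's inequality, each of $\widehat\mu_x(f)$ and $\widehat\mu_y(f^*)$ deviates from its mean by more than $\eps/4$ with probability at most $2e^{-K\eps^2/128}$. Take a union bound over the $3^{\deg(x)+1}$ functions $f$, and apply~\eqref{eq:dual} to both pairs of measures.
\end{proof}

\subsection{A walk-count kernel}
Let $u_1,\dots,u_K\in N[x]$ and $v_1,\dots,v_K\in N[y]$ be the samples, with repetitions, where $K$ is polynomial in $m/\eps$. Set
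\[
\ell=\bigl\lceil8\eps^{-1}\log_2(K(n+3))\bigr\rceil,\qquad\lambda=2^\ell,
\]
and define the symmetric integer matrix
\begin{equation}
P=\lambda^3\,\mathrm{Id}+\lambda^2A+\lambda A^2+J,
\label{eq:kernel}
\end{equation}
where $J$ is the all-ones matrix. Put $M_{ij}=P(u_i,v_j)$ and $w_{ij}=3-d(u_i,v_j)\in\{0,1,2,3\}$.

The entry $A^r(u,v)$ vanishes for $r<d(u,v)$ and is positive for $r=d(u,v)$. Also $A^2(u,v)\leq n$. Therefore
\begin{equation}
\lambda^{w_{ij}}\leq M_{ij}\leq(n+3)\lambda^{w_{ij}}.
\label{eq:kernel-bounds}
\end{equation}
Thus the number of short paths affects $\log_\lambda M_{ij}$ only slightly. For a price vector $p\in[0,3]^K$, define
\begin{align*}
Z_i(p)&=\sum_jM_{ij}\lambda^{-p_j},\\
\mathcal F(p)&=\frac1K\sum_jp_j+\frac1K\sum_i\log_\lambda Z_i(p).
\end{align*}

\begin{lemma}[Smoothed dual]
\label{lem:smooth}
Let $S=3-W_1(\widehat\mu_x,\widehat\mu_y)$. Then
\[
S\leq\min_{p\in[0,3]^K}\mathcal F(p)\leq S+\eps/8.
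\]
\end{lemma}

\begin{proof}
By Birkhoff's theorem, $KS=\sum_iw_{i\sigma(i)}$ for a permutation $\sigma$ maximizing this sum. Equation~\eqref{eq:kernel-bounds} gives $\log_\lambda Z_i(p)\geq w_{i\sigma(i)}-p_{\sigma(i)}$. Summing proves the lower bound.

Assignment duality gives $p\in\mathbb R^K$ with
\[
KS=\sum_jp_j+\sum_i\max_j(w_{ij}-p_j).
\]
Shift $p$ so that its minimum is zero. Every maximum is then nonnegative. Replacing $p_j$ by $\min\{p_j,3\}$ leaves the maxima unchanged and does not increase the first sum. For the resulting vector,~\eqref{eq:kernel-bounds} gives
\[
\mathcal F(p)\leq S+\log_\lambda(K(n+3))\leq S+\eps/8.\qedhere
\]
\end{proof}

\subsection{A price iteration}
Suppose each $i$ distributes one unit of mass over the indices $j$ in proportion to $M_{ij}\lambda^{-p_j}$. The \emph{load} received by $j$ is
\[
r_j(p)=\lambda^{-p_j}\sum_i\frac{M_{ij}}{Z_i(p)},\qquad\sum_jr_j(p)=K.
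\]
We set the price of $j$ to three times the fraction of earlier rounds in which it was overloaded.

\begin{proposition}[Transport by products]
\label{prop:iteration}
There is a deterministic procedure that returns $W_1(\widehat\mu_x,\widehat\mu_y)$ within $\eps/2$. It accesses the geometry only through $\Ot(\eps^{-2})$ products of $M$ or $M^{\mathsf T}$ with integer vectors having $\Ot(\eps^{-1})$-bit entries. The remaining work is $\Ot(\eps^{-1}K)$ per product. The number and order of the products depend only on $K,n,\eps$.
\end{proposition}

\begin{proof}
Put $\eta=\eps/24$ and $p^{(0)}=0$. In round $t\geq0$, let $r_j=r_j(p^{(t)})$ and compute estimates with $|\widetilde r_j-r_j|\leq\eta r_j$, as described below. Let $z_j=3$ if $\widetilde r_j>1$, and $z_j=0$ otherwise. Update
\begin{equation}
p^{(t+1)}=p^{(t)}+\frac{z-p^{(t)}}{t+1}.
\label{eq:update}
\end{equation}
For $t\geq1$, the entries of $p^{(t)}$ are multiples of $3/t$ in $[0,3]$.

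\emph{Convergence.} We have $\partial_j\mathcal F=(1-r_j)/K$. The second derivative of $\mathcal F$ in a direction $\theta$ is $\ln\lambda$ times an average of variances of the coordinates of $\theta$. It therefore lies in $[0,\ell\|\theta\|_\infty^2]$. In particular, $\mathcal F$ is convex.

The linear function $\langle\nabla\mathcal F(p^{(t)}),\cdot\rangle$ is minimized over $[0,3]^K$ by choosing coordinate $j$ to be three exactly when $r_j>1$. If $z_j$ differs from this choice, then $|r_j-1|\leq\eta r_j$. Hence $z$ misses the minimum by at most $(3/K)\sum_j\eta r_j=3\eta$.

Let $\Delta_t=\mathcal F(p^{(t)})-\min_{[0,3]^K}\mathcal F$. Convexity now gives
\[
\langle\nabla\mathcal F(p^{(t)}),z-p^{(t)}\rangle\leq-\Delta_t+3\eta.
\]
Since $\|z-p^{(t)}\|_\infty\leq3$, Taylor's formula yields
\[
(t+1)\Delta_{t+1}\leq t\Delta_t+3\eta+\frac{9\ell}{2(t+1)}.
\]
Summing, $\Delta_T\leq3\eta+9\ell(1+\ln T)/(2T)$. This is at most $\eps/4$ for some $T=\Ot(\eps^{-2})$ depending only on $\ell$ and $\eps$.

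\emph{Precision.} Choose positive integers $\xi_j$ equal to $2^\beta\lambda^{-p_j}$ up to a factor $e^{\pm\eta/4}$, and compute $M\xi$. Choose positive integers $\zeta_i$ equal to $2^{\beta'}/(M\xi)_i$ up to the same factor, and compute $M^{\mathsf T}\zeta$. By~\eqref{eq:kernel-bounds}, suitable $\beta,\beta'=O(\ell+\log(Kn/\eps))=\Ot(\eps^{-1})$ exist. Put
\[
\widetilde r_j=2^{-\beta'}\xi_j(M^{\mathsf T}\zeta)_j.
\]
All terms are positive, so $\widetilde r_j/r_j$ lies between $e^{-3\eta/4}\geq1-\eta$ and $e^{3\eta/4}\leq1+\eta$.

One further product $M\xi$ gives $\mathcal F(p^{(T)})$ within $\eps/8$. By Lemma~\ref{lem:smooth}, this estimates $S$ within $\eps/8+\eps/4+\eps/8=\eps/2$.
\end{proof}

\section{Shared Evaluation of All Edges}
For each power of two $D\leq m$, let $E_D$ contain the edges whose smaller endpoint degree lies in $[D,2D)$. Let $V_D=\{x:\deg(x)\geq D\}$, and put $s=\min\{D,\rho\}$. Every edge of $E_D$ lies inside $V_D$, so
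\begin{equation}
|V_D|\leq\frac{2m}{D},\qquad|E_D|\leq\min\{m,\rho|V_D|\}\leq\frac{2ms}{D}.
\label{eq:class}
\end{equation}
Give each $x\in V_D$ a \emph{single} list $L_x$ of $K\geq D$ vertices, to be used for all its edges in $E_D$. For an orientation $(x,y)$ of an edge, let $M^{xy}=P[L_x,L_y]$ be the $K\times K$ matrix indexed by list positions. Symmetry of $P$ gives $(M^{xy})^{\mathsf T}=M^{yx}$.

\subsection{Batched products}
The matrices $M^{xy}$ can have order $m^2$ entries in total. The next result applies all of them without forming them.

\begin{proposition}[One product for every edge]
\label{prop:batch}
Suppose each orientation $(x,y)$ of each edge in $E_D$ carries a vector $\xi^{xy}\in\mathbb Z^K$ with $\beta$-bit entries, where $\beta\geq\ell$. All products $M^{xy}\xi^{xy}$ can be computed exactly in time
\[
\Ot\Bigl(\beta\,\frac KD\,m^{3/2}\rho^{(\omega-1)/2}\Bigr).
\]
\end{proposition}

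\begin{proof}
All integers below have $\Ot(\beta)$ bits, so we count arithmetic operations. Put
\[
g=(m\rho^{\omega-3})^{1/2}\in[1,\sqrt m],\qquad h=\lceil2m/g\rceil.
\]
Call a vertex \emph{heavy} if its degree exceeds $g$, and \emph{light} otherwise. The set $V^+$ of heavy vertices has at most $h$ elements. Moreover, $h\geq2\sqrt m\geq s$.

Compute and store the row of $P$ at each heavy vertex. By~\eqref{eq:kernel}, a row requires two sparse products with $A$, so this costs $O(mh)$ in total. By symmetry, every entry of $P$ with a heavy index is now available.

Regard $\xi^{xy}$ as a function on $V$ by adding the entries at repeated vertices of $L_y$. Write it as $\xi^{xy}_++\xi^{xy}_-$, with the two parts supported on heavy and light vertices. We need $P\xi_+^{xy}+P\xi_-^{xy}$ at the vertices of $L_x$. Let $q_x$ be the number of edges of $E_D$ at $x$. There are three contributions.

\emph{Heavy input.} Fix $x$. Multiply $P[L_x,V^+]$ by the matrix whose columns are the vectors $\xi_+^{xy}$, one for each $y$ with $xy\in E_D$. After zero padding, the dimensions are $K\times h$ and $h\times q_x$. The result contains every required value of $P\xi_+^{xy}$.

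\emph{Light input, heavy output.} Fix $y$. Multiply $P[V^+,L_y]$ by the matrix whose columns are the original vectors $\xi^{xy}\in\mathbb Z^K$, with positions holding heavy vertices set to zero. The dimensions are $h\times K$ and $K\times q_y$. The result contains $P\xi_-^{xy}$ at all heavy vertices.

\emph{Light input, light output.} Fix $(x,y)$. Compute $\psi=A\xi_-^{xy}$ by scanning the adjacency lists of the at most $K$ light vertices of $L_y$. At each light $u$ in $L_x$, evaluate
\[
\lambda^3\xi_-^{xy}(u)+\lambda^2\psi(u)+\lambda\sum_{w\in N(u)}\psi(w)+\sum_v\xi_-^{xy}(v).
\]
This equals $(P\xi_-^{xy})(u)$, and the last sum is computed only once. The middle vertex $w$ may have any degree, since its list is never scanned here. With reusable scratch arrays, the cost is $O(Kg)$ per orientation. By~\eqref{eq:class}, the total is
\begin{equation}
O\Bigl(\frac KD\,m\rho g\Bigr).
\label{eq:light}
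\end{equation}

For the first two contributions, divide all matrices into $s\times s$ blocks. Equation~\eqref{eq:class} gives
\[
\sum_{x\in V_D}\Bigl\lceil\frac{q_x}s\Bigr\rceil\leq\frac{2|E_D|}s+|V_D|\leq\frac{6m}D.
\]
Since $K,h\geq s$, each contribution uses at most $(2K/s)(2h/s)(6m/D)$ block products. Their total cost is
\begin{equation}
\Ot\Bigl(\frac KD\,mh\,s^{\omega-2}\Bigr)\leq\Ot\Bigl(\frac KD\,\frac{m^2\rho^{\omega-2}}g\Bigr).
\label{eq:heavy}
\end{equation}
This also covers writing the blocks and computing the heavy rows. Substituting $g$ into~\eqref{eq:light} and~\eqref{eq:heavy} gives the stated bound.
\end{proof}

\subsection{The approximation theorem}
Algorithm~\ref{alg:all} runs the price iteration on all edges of a degree class in parallel, with
\begin{equation}
K=\bigl\lceil128\eps^{-2}\bigl(2D\ln3+\ln(4m^3)\bigr)\bigr\rceil.
\label{eq:K}
\end{equation}

\begin{algorithm}[t]
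\caption{Curvature of all edges within $\eps$}
\label{alg:all}
\begin{algorithmic}[1]
\FOR{each power of two $D\leq m$}
\STATE Set $K$ by~\eqref{eq:K}; set $\lambda,T$ as in Section~4
\STATE For each $x\in V_D$, draw a list $L_x$ of $K$ samples from $\mu_x$
\STATE Orient each $xy\in E_D$ and set its prices to zero
\FOR{$t=0,\dots,T-1$}
\STATE Estimate all loads by two calls to Proposition~\ref{prop:batch}
\STATE Update all prices by~\eqref{eq:update}
\ENDFOR
\STATE Estimate each $\mathcal F(p^{(T)})$ by one more call
\STATE Output each estimate minus two as $\widetilde\kappa(x,y)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[All curvatures in subquadratic time]
\label{thm:main}
Let $G$ have $m$ edges and degeneracy $\rho$, let $(\mu_x)$ be any one-step measures, and let $0<\eps<1$. With probability at least $1-m^{-2}$, Algorithm~\ref{alg:all} satisfies
\[
|\widetilde\kappa(x,y)-\kappa(x,y)|\leq\eps\quad\text{for every edge }xy.
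\]
Its running time is $\Ot(\eps^{-5}m^{3/2}\rho^{(\omega-1)/2})$, and hence $\Ot(\eps^{-5}m^{(5+\omega)/4})$.
\end{theorem}

\begin{proof}
An edge of $E_D$ has an endpoint $x$ with $\deg(x)+1\leq2D$. By Lemma~\ref{lem:sample} and~\eqref{eq:K}, its sampling error exceeds $\eps/2$ with probability at most $m^{-3}$. A union bound covers all edges, regardless of the sharing of lists. Proposition~\ref{prop:iteration} adds error at most $\eps/2$, and $1-W_1(\widehat\mu_x,\widehat\mu_y)=S-2$.

There are $O(\log m)$ classes. Each makes $\Ot(\eps^{-2})$ calls to Proposition~\ref{prop:batch}, with $\beta=\Ot(\eps^{-1})$ and $K/D=\Ot(\eps^{-2})$. Sampling and price updates cost $\Ot(\eps^{-5}m\rho)$ by~\eqref{eq:class}, which is smaller. Finally, $\rho\leq\sqrt{2m}$.
\end{proof}

In particular, $\widetilde\kappa-\eps$ is a curvature lower bound with slack at most $2\eps$, with the stated probability. The choices $\omega=2.372$ and $\omega=2.252$ give exponents $1.843$ and $1.813$. With $\omega=3$, the time is already truly subquadratic whenever $\rho\leq m^{1/2-\delta}$ for a fixed $\delta>0$.

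For dense graphs, one can instead declare every vertex heavy and take $h=n$. The left side of~\eqref{eq:heavy} then gives total time $\Ot(\eps^{-5}mn\rho^{\omega-2})$.

\section{Application: Hyperedges and Exact Screening}
The mean and maximum do not increase coordinatewise errors. Building the two-section and aggregating both cost $\Ot(m_H)$. Theorem~\ref{thm:main} therefore has the following immediate consequence.

\begin{corollary}[Hyperedge curvature]
\label{cor:hyper}
For the EN, EE, and WE walks with any laziness, all values $\kappa_{\mathrm A}(e)$ and $\kappa_{\mathrm M}(e)$ can be estimated within $\eps$, with probability at least $1-m^{-2}$, in time
\[
\Ot\bigl(m_H+\eps^{-5}m^{3/2}\rho^{(\omega-1)/2}\bigr).
\]
\end{corollary}

The screening problem of~\cite{KP} asks for the exact set $E_\tau=\{e:\kappa_F(e)\geq\tau\}$. Because the dependence on $1/\eps$ is polynomial, we can make the fallback to exact transport polynomially rare.

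Suppose each $\mu_x$ is given explicitly, with a common denominator at most $m_H^{O(1)}$. This covers EN, WE, and bounded-rank EE walks with fixed rational laziness. Each $W_1$ is then a minimum-cost flow on $G$ with polynomially bounded integer data. Such a flow can be computed deterministically in time $m_H^{1+o(1)}$~\cite{Flow}.

\begin{corollary}[Exact screening at a typical threshold]
\label{cor:screen}
Under this assumption, let $F\in\{\mathrm A,\mathrm M\}$ and $\omega<3$. There is an algorithm that, for every $\tau$, returns $E_\tau$ with probability at least $1-m^{-2}$. Its running time averaged over uniform $\tau\in[-2,1]$ is
\[
m_H^{\,2-(3-\omega)/24+o(1)},
\]
which is $O(m_H^{1.97})$ for $\omega=2.252$.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:hyper} with $\eps=m_H^{-(3-\omega)/24}$. Accept $e$ if $\widetilde\kappa_F(e)-\eps\geq\tau$, and reject it if $\widetilde\kappa_F(e)+\eps<\tau$. Otherwise solve all its pairs exactly. If the estimates are accurate, every decision is correct.

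Each hyperedge reaches the fallback for an interval of thresholds of length at most $2\eps$. The average number of exact solves is therefore at most $2\eps m_H/3$. The average time is $\Ot(\eps^{-5}m_H^{(5+\omega)/4})+\eps m_H^{2+o(1)}$, and the choice of $\eps$ balances the two exponents.
\end{proof}

\section{Tightness and Scope}
All constructions in this section use the non-lazy EN walk, which on a graph is the simple random walk. The Strong Exponential Time Hypothesis (SETH) is taken in its randomized form. We use two published consequences.

\runinheading{Orthogonal vectors~\cite{Williams}.}
Fix $k\in\{2,3\}$ and $\delta>0$. Consider $k$ lists of $t$ vectors in $\{0,1\}^q$, with $q=O(\log^2t)$. Under SETH, no $O(t^{k-\delta})$-time algorithm decides whether one vector can be chosen from each list so that their coordinatewise product is zero.

\runinheading{Gap containment~\cite[Theorem 1.3]{ARW}.}
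Let $\mathcal A,\mathcal B$ each contain $t$ subsets of a universe of size $t^{o(1)}$, where all sets in $\mathcal B$ have size $k$. Under SETH, for no $\delta>0$ can an $O(t^{2-\delta})$-time algorithm distinguish the following cases: some $b\in\mathcal B$ is contained in some $a\in\mathcal A$; or $|a\cap b|\leq k/2^{(\log t)^{1-o(1)}}$ for all $a\in\mathcal A$ and $b\in\mathcal B$.

\subsection{Exact signs}
The error in Theorem~\ref{thm:main} and the averaging in Corollary~\ref{cor:screen} cannot be removed.

\begin{theorem}[Quadratic cost of exact screening]
\label{thm:sign}
Under SETH, for no $\delta>0$ can the edges with $\kappa\geq0$ be listed in time $O(m^{2-\delta})$. This holds for bipartite graphs of degeneracy $O(\log^2m)$.
\end{theorem}

\begin{proof}
Take two lists $\mathcal A,\mathcal B$ of $t$ vectors in $\{0,1\}^q$. Append $q+1$ coordinates on which all vectors of $\mathcal B$ vanish. Use them to give every $a\in\mathcal A$ exactly $k=q+1$ ones, including a one in the last coordinate. Orthogonality between the lists is unchanged.

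One side of the graph consists of a hub $y$ and a vertex $u_i$ for each coordinate. The other consists of $\mathcal A$, $\mathcal B$, $2t$ \emph{leaves}, and $2t(k-1)$ \emph{fillers}. Join $y$ to the entire second side. Join $u_i$ to every filler and to every vector with a one in coordinate $i$. Then $m=O(tq^2)$. Every vertex on the second side has degree $O(q)$, so the degeneracy is $O(q)$.

Fix $a\in\mathcal A$ and measure mass in units of $1/\deg(y)=1/(2t(k+1))$. Each of the $k+1$ neighbors of $a$ supplies $2t$ units, and each neighbor of $y$ demands one unit. The two supports are disjoint. Hence $\kappa(a,y)\geq0$ exactly when all mass can be moved along single edges. In any such plan, the leaves consume the whole supply at $y$.

If some $b\in\mathcal B$ is orthogonal to $a$, it has no other neighbor in $N(a)$, so no such plan exists. Otherwise every vertex of $\mathcal A\cup\mathcal B$ is adjacent to a coordinate vertex in $N(a)$. Serve it from that vertex. This uses only $2t$ units in total, so no supply is exceeded. The remaining $2t(k-1)$ units serve the fillers.

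Thus $\kappa(a,y)<0$ exactly when $a$ is orthogonal to a vector of $\mathcal B$, and the list of nonnegative edges solves the instance.
\end{proof}

On these graphs, approximation to any fixed accuracy takes $\Ot(m^{3/2})$ time with ordinary multiplication, whereas exact signs need $m^{2-o(1)}$.

\subsection{One hyperedge}
A hyperedge has at most $I_H^2$ pairs. Each transport distance is a minimum-cost flow on the incidence graph, with every incidence given length $1/2$. Exact evaluation for the EN walk therefore takes $I_H^{3+o(1)}$ time~\cite{Flow}. Neither the number of pairs nor the cost per pair can be saved.

\begin{theorem}[Cubic cost of an exact hyperedge]
\label{thm:cubic}
Let $F\in\{\mathrm A,\mathrm M\}$. Under SETH, for no $\delta>0$ can one decide in time $O(I_H^{3-\delta})$ whether $\kappa_F(e)\geq\tau$, for a given hyperedge $e$ and rational $\tau$.
\end{theorem}

\begin{proof}
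Take three lists $\mathcal A,\mathcal B,\mathcal C$ of $t$ vectors in $\{0,1\}^q$. Let $e$ be the disjoint union of $\mathcal A$ and $\mathcal B$. The other vertices form disjoint \emph{blocks} of size $2t$, each with a set of \emph{owners} in $e$:
\begin{itemize}
\item For $i\leq q$ and $\sigma,\sigma'\in\{0,1\}$, the block $U_i^{\sigma\sigma'}$ is owned by all $a\in\mathcal A$ with $a_i=\sigma$ and all $b\in\mathcal B$ with $b_i=\sigma'$.
\item There are $q+1$ padding blocks owned by all of $\mathcal A$, and $q$ padding blocks owned by all of $\mathcal B$.
\item A block $C$ contains two copies of every $c\in\mathcal C$ and is owned by all of $\mathcal B$.
\end{itemize}
Besides $e$, include a hyperedge joining each block with its owners, and one hyperedge $e_0$ containing all blocks except $C$. For each $i$, also include the hyperedge consisting of $U_i^{10}$ and all copies of vectors $c$ with $c_i=1$. Then $I_H=O(tq)$.

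Every $x\in e$ owns $3q+1$ blocks. Its neighborhood consists of those blocks and $e\setminus\{x\}$, and has size $\Lambda=2t-1+2t(3q+1)$.

Fix distinct $x,x'\in e$, and let $\gamma$ be the number of blocks owned by $x$ but not by $x'$. The difference $\mu_x-\mu_{x'}$ has surplus $1/\Lambda$ at $x'$ and at each vertex of these blocks. It has deficit $1/\Lambda$ at $x$ and at each vertex of the $\gamma$ blocks owned only by $x'$. Since $W_1$ depends only on this difference,
\begin{equation}
W_1(\mu_x,\mu_{x'})\geq\frac{1+2t\gamma}\Lambda.
\label{eq:tv}
\end{equation}
Equality holds exactly when the surplus vertices can be perfectly matched to adjacent deficit vertices.

If $x,x'$ belong to the same list, then $\gamma\leq2q$ and $C$ cancels. Match $x'$ to $x$ and the remaining vertices inside $e_0$. Equality holds.

Now let $x=a\in\mathcal A$ and $x'=b\in\mathcal B$. They share the $q$ blocks $U_i^{a_ib_i}$, so $\gamma=2q+1$. The block $C$ has deficit, and $U_i^{10}$ has surplus exactly when $a_i=b_i=1$. The surplus neighbors of a copy of $c$ are therefore $b$ and the vertices of the blocks $U_i^{10}$ with $a_i=b_i=c_i=1$.

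If $(a,b,c)$ is orthogonal, both copies of $c$ have only $b$ available, and~\eqref{eq:tv} is strict. If no $c$ completes an orthogonal triple, match each vertex of $C$ into an adjacent surplus block. This can be done greedily, because every block is as large as $C$. Match $b$ to $a$ and the rest inside $e_0$, giving equality.

Thus all pairs attain~\eqref{eq:tv} exactly when there is no orthogonal triple. The right-hand side is largest on the pairs $(a,b)$ and is the same for all of them. Consequently, both $\AGG_{\mathrm A}(e)$ and $\AGG_{\mathrm M}(e)$ equal the corresponding aggregate of the right-hand sides exactly when there is no orthogonal triple, and are larger otherwise. That aggregate is computable in time $O(t^2q)$. Take $\tau$ to be one minus it.
\end{proof}

\subsection{Barycentric aggregation}
Corollary~\ref{cor:hyper} has no analogue for the third aggregator.

\begin{theorem}[Barycentric approximation is quadratic]
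\label{thm:bary}
Under SETH, for no fixed $\eps<1/2$ and $\delta>0$ can all values $\kappa_{\mathrm B}(e)$ be estimated within $\eps$ in time $O(m_H^{2-\delta})$.
\end{theorem}

\begin{proof}
Take a gap containment instance. Replacing every universe element by $\lceil\log t\rceil$ copies ensures $k\to\infty$. Create a set $U_i$ of $k^2$ vertices for each element $i$. For $a\in\mathcal A$, create a vertex $z_a$ joined by two-vertex hyperedges to all of $U_i$ for each $i\in a$. For $b\in\mathcal B$, create a hyperedge $e_b=\{x_{b,i}:i\in b\}$ of new vertices, and join $x_{b,i}$ to all of $U_i$ in the same way. Then $m_H=t^{1+o(1)}$.

Let $\upsilon_i$ be uniform on $U_i$. The walk at $x_{b,i}$ is within total variation $1/k$ of $\upsilon_i$, and both are supported in a set of diameter at most two. Replacing the $k$ walks of $e_b$ by the measures $\upsilon_i$ therefore changes the barycentric sum by at most two.

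If $b\subseteq a$, the point mass at $z_a$ gives
\[
\AGG_{\mathrm B}(e_b)\leq\frac{k+2}{k-1}=1+o(1).
\]
In the other case, every vertex is within distance one of only $o(k)$ of the sets $U_i$ with $i\in b$. Indeed, the number is $|a\cap b|$ for $z_a$ and at most one for any other vertex. For every $\nu$,
\[
\sum_{i\in b}W_1(\upsilon_i,\nu)\geq\sum_w\nu(w)\sum_{i\in b}d(w,U_i)\geq2k-o(k).
\]
Hence $\AGG_{\mathrm B}(e_b)\geq2-o(1)$ for every $b$. Estimates with fixed error below $1/2$ distinguish the cases.
\end{proof}

\subsection{The cost of distance discovery}
Even pairwise approximation contains a problem for which no near-linear algorithm is known.

\begin{proposition}[Triangle detection]
\label{prop:triangle}
Fix $\eps<1/2$. Deciding which edges of an $m$-edge graph lie in triangles reduces in linear time to estimating all curvatures within $\eps$ on a graph with $O(m)$ edges.
\end{proposition}

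\begin{proof}
For each vertex $u$, create $t$ clones and one witness. Join the clones of $u$ to the witnesses of its neighbors. For each edge $uv$, add a new edge $xy$, joining $x$ to the clones of $u$ and $y$ to the clones of $v$. These two sets of clones are at distance two if $uv$ lies in a triangle, and at distance three otherwise. In the first case $W_1(\mu_x,\mu_y)\leq2$. In the second, at least $(t-1)/(t+1)$ of the mass travels distance three. A large constant $t$ makes the gap exceed $2\eps$.
\end{proof}

\section{Discussion and Limitations}
The guarantee of Theorem~\ref{thm:main} is probabilistic. Unlike a BJL bound, the output is not a deterministic certificate. The factor $\eps^{-5}$ has not been optimized, and the stored heavy rows require superlinear memory. The best exponents rely on matrix multiplication algorithms with impractical constants. We report no experiments and make no claim of a practical advantage over exact solvers.

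We have not determined the optimal exponent for approximation. Our general bound would be $m^{7/4+o(1)}$ if the matrix multiplication exponent were two, while Proposition~\ref{prop:triangle} transfers only the difficulty of triangle detection. The lower bounds for exact evaluation do match the known upper bounds, conditionally on SETH.

For hypergraphs, the running time is measured by the number of constituent pairs. It is subquadratic in the incidence size when hyperedges have bounded size. Whether mean curvature can be approximated in time $I_H^{2-\delta}$ for arbitrarily large hyperedges remains open. The kernel also relies on unit edge lengths and one-step measures.

\section{Conclusion}
All pairwise curvatures of any network can be estimated to arbitrary accuracy in truly subquadratic time. Sampling removes the dependence on the larger endpoint degree, walk counts remove the local distance tables, and shared lists turn the remaining work into matrix multiplication. The same algorithm gives mean and maximum hyperedge curvature, and exact screening at typical thresholds. Under SETH, exact screening at a prescribed threshold and barycentric approximation both remain quadratic.

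\end{document}
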